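\documentclass[12pt]{amsart}
\usepackage{amsfonts,amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exmp}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\g}{\Gamma}

\begin{document}

\title[Pairwise adjacent weakly negative cycles]{Correlation Clustering and Pairwise Adjacent Weakly Negative Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The minimum number $\tau$ of disagreements in a clustering of a signed graph is at least the maximum number $\nu$ of edge disjoint weakly negative cycles, and $\tau/\nu$ is unbounded. We show that a large ratio forces a large family of weakly negative cycles in which every two share an edge and no three do. If there is no such family of size $k$, then $\tau\leqslant k^{\mathcal O(1)}\nu$, whatever the underlying graph, and for fixed $k$ correlation clustering has a constant-factor approximation. The dependence on $k$ must be at least linear. For $k=3$, the hypothesis was proposed by Parsaei-Majd as a criterion for $\tau=\nu$. We prove that it gives $\tau\leqslant 2\nu$ and that the constant $2$ is best possible.
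\end{abstract}

\maketitle

\section{Introduction}

Let $\g$ be a finite simple graph whose edges are labeled positive or negative. A partition of its vertices into clusters \emph{disagrees} with the positive edges that join different clusters and with the negative edges that lie in one cluster. Correlation clustering, due to Bansal, Blum and Chawla \cite{BBC}, asks for the least possible number $\tau(\g)$ of disagreements. Demaine et al.\ \cite{DEFI} showed that the problem is equivalent to minimum multicut and gave an $\mathcal O(\log n)$-approximation. Under the Unique Games Conjecture, no constant factor is possible \cite{CKKRS}.

A cycle is \emph{weakly negative} if exactly one of its edges is negative. Such a cycle contains a disagreement of every partition, so $\tau(\g)\geqslant\nu(\g)$, where $\nu(\g)$ is the maximum number of edge disjoint weakly negative cycles. In the language of flows, $\tau/\nu$ is the gap between minimum multicut and maximum integral multiflow. Garg, Vazirani and Yannakakis \cite{GVY} proved that it is at most $2$ when the positive edges form a tree, and unbounded when they form a planar graph. The ratio is $1$ when the underlying graph is series-parallel \cite{Cornaz}. It is bounded when the positive subgraph has bounded treewidth (combine \cite{EMPR} and \cite{FIKMZ}), when the underlying graph is planar \cite{GKS} or has bounded orientable genus \cite{HMMV}, and for the pairwise-planar instances of \cite{CNPS}. In all of these results the positive subgraph excludes a fixed minor.

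Parsaei-Majd \cite{PM} considered a hypothesis of another kind, which concerns only the way the weakly negative cycles overlap. Two cycles are \emph{adjacent} if they share an edge. Let us call a set of $k$ pairwise adjacent weakly negative cycles a \emph{$k$-weave} if no edge lies on three of them. Signed graphs with no $2$-weave satisfy $\tau=\nu$ \cite[Lemma 2.5]{PM}, and their structure was determined by Gottstein, Parsaei-Majd and Zaslavsky \cite{GPZ}. Theorem 2.7 of \cite{PM} asserts that $\tau=\nu$ exactly when there is no $3$-weave. Both directions of this assertion fail (Example \ref{ex:cone}), but it suggests a question that seems not to have been asked:
\begin{quote}
\emph{Does the absence of $k$-weaves, with no other assumption, bound $\tau/\nu$?}
\end{quote}

In this paper we prove that it does, for every $k$. Our main result, Theorem \ref{thm:main}, states that a signed graph with no $k$-weave satisfies
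$$\tau(\g)\leqslant Ck^{120}\,\nu(\g)$$
for an absolute constant $C$, and that for fixed $k$ there is a polynomial-time $Ck^{120}$-approximation for these graphs. It is enough to exclude \emph{thin} $k$-weaves, those in which no vertex lies on three of the cycles. The factor cannot be smaller than $\lfloor (k-1)/2\rfloor$. For $k=3$ we find the best constant, which is $2$ (Theorem \ref{thm:three}).

The proof of the main result decomposes the positive subgraph in the manner of Robertson and Seymour \cite{RS}. The pieces may have arbitrarily large treewidth, but the weakly negative cycles belonging to a piece all meet a few vertices. We then use safe nodes and induction on the size of their boundaries. This device is due to Chekuri, Naves and Shepherd \cite{CNS} and Ene, Mnich, Pilipczuk and Risteski \cite{EMPR}, who used it, together with routing through one vertex \cite{CKS}, to round fractional flows. We adapt it to construct a multicut and compare it directly with an integral packing.

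We use the following notation. The set of positive edges is $E^+$, and $\g^+$ is the spanning subgraph they form. For a subgraph $J$ of $\g$ and $W\subseteq V(J)$, the induced subgraph is $J[W]$, and $d_J(W)$ is the number of positive edges of $J$ with exactly one end in $W$. A \emph{route} of a negative edge is a path of positive edges joining its ends. A \emph{cover} is a set of edges meeting every weakly negative cycle. The disagreements of a partition form a cover. Conversely, if $F$ is a cover, the positive components of $\g-F$ form a partition whose disagreements lie in $F$ (see Davis \cite{Davis}). Thus $\tau(\g)$ is the minimum size of a cover.

A \emph{separation} of a graph $H$ is a pair $(A,B)$ of vertex sets with $A\cup B=V(H)$ and no edge between $A\setminus B$ and $B\setminus A$. Its \emph{order} is $|A\cap B|$. A \emph{model} of the $n\times n$ grid consists of disjoint connected \emph{branch sets} $\eta(i,j)$, where $i$ is the row and $j$ the column, and a chosen edge between the branch sets of every two adjacent grid vertices. A vertex set \emph{contains a row} if it contains $\eta(i,1),\dots,\eta(i,n)$ for some $i$. We need three known theorems.

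\begin{thm}[\cite{GVY}]\label{thm:gvy}
Given a forest with integer edge capacities and a set of terminal pairs, one can find in polynomial time a multicut and an integral multiflow such that the capacity of the multicut is at most twice the value of the multiflow.
\end{thm}

The next theorem, due to Thilikos and Wiederrecht, is usually stated for a wall and its tangle. Taking the grid model formed by the horizontal and vertical paths of the wall gives the form below.

\begin{thm}[{see \cite[Section 2.3]{GSW}}]\label{thm:grid}
There is an integer $c_0\geqslant1$ with the following property. Let $n\geqslant3$, let $H$ be a graph and let $S\subseteq V(H)$. Suppose that for every set $X$ of at most $c_0n^{20}$ vertices, some component of $H-X$ contains more than $2|S|/3$ vertices of $S$. Then $H$ has a model of the $n\times n$ grid such that $|B\cap S|>2|S|/3$ for every separation $(A,B)$ of order less than $n$ in which $B$ contains a row.
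\end{thm}

\begin{thm}[{\cite[statement 2.1]{MSW}}]\label{thm:rooted}
Let $g\geqslant m\geqslant1$ and $n>m(g+2m)$. Let $H$ have a model of the $n\times n$ grid, and let $Y$ be a set of $m$ vertices. Suppose there is no separation $(A,B)$ of order less than $m$ such that $Y\subseteq A$ and $B$ contains a row. Then $H$ has a model $\eta$ of the $g\times g$ grid in which each of $\eta(1,1),\dots,\eta(m,1)$ contains a vertex of $Y$.
\end{thm}

\section{Correlation clustering without large weaves}

We begin with two examples that limit what can be true. We then treat $k=3$, and finally all $k$.

\begin{exmp}\label{ex:cone}
Make all edges of a graph $L$ negative, and join a new vertex to every vertex of $L$ by a positive edge. This is the reduction from vertex cover in \cite{GVY}. The weakly negative cycles correspond to the edges of $L$, and two are adjacent exactly when the corresponding edges meet. So $\tau$ is the vertex cover number of $L$, $\nu$ is its matching number, and the $3$-weaves correspond to its triangles.

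If $L$ is a $5$-cycle, we obtain an odd flow-star \cite{Lange}, with no $3$-weave but with $\tau=3$ and $\nu=2$. If $L$ is a triangle with a pendant edge, there is a $3$-weave although $\tau=\nu=2$. Finally, there are triangle-free graphs $L$ on $N$ vertices with independence number $o(N)$ \cite{Erdos}. They give signed graphs with no $3$-weave and $\tau\geqslant(2-o(1))\nu$.
\end{exmp}

\begin{exmp}\label{ex:grid}
The grid instances of \cite{GVY}, with a negative edge for each terminal pair, have $\nu=1$ and arbitrarily large $\tau$. Deleting an edge lowers $\tau$ by at most one, so for every $k\geqslant3$ some signed graph has $\nu=1$ and $\tau=\lfloor(k-1)/2\rfloor$. It has no $k$-weave, since at least $k/2$ edges are needed to meet the cycles of a $k$-weave.
\end{exmp}

In the proofs we make the following reduction, as in \cite{DEFI}. Replace each negative edge $uv$ by a positive edge $uu'$ and a negative edge $u'v$, where $u'$ is a new vertex. This preserves $\tau$ and $\nu$, and creates no $k$-weave or thin $k$-weave where there was none. A cover of the new graph yields a cover of the old one that is no larger. We call $uu'$ the \emph{pendant edge} of $u'v$. A cycle contains one of these two edges if and only if it contains the other. Hence weakly negative cycles are edge disjoint as soon as their routes are.

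All routes of a negative edge $e$ have edges in the same blocks of $\g^+$, where bridges count as blocks. We say that $e$ \emph{uses} these blocks. They lie along a path in the block-cut forest. The routes of $e$ enter and leave each of them at the same two vertices, the \emph{portals} of $e$ in that block. Any choice of a path between the portals in each block gives a route. A used block is \emph{straight} if all negative edges that use it have the same portals in it, and \emph{mixed} otherwise. Every used bridge is straight.

\begin{lem}\label{lem:portals}
If $\g$ has no $3$-weave, then any two negative edges that use the same mixed block also use a common bridge.
\end{lem}

\begin{proof}
Let $e$ and $f$ use the mixed block $B$, with portals $a,b$ and $a',b'$, respectively. Note that $B$ is $2$-connected. Suppose first that $\{a,b\}\neq\{a',b'\}$, and assume that $e$ and $f$ use no common bridge. Then:
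\begin{itemize}
\item[$(*)$] No $a'$--$b'$ path in $B$ shares an edge with each of two edge disjoint $a$--$b$ paths in $B$.
\end{itemize}
Indeed, we could extend the two $a$--$b$ paths to routes of $e$ whose only common edges are bridges, and extend the third path to a route of $f$. The resulting cycles would form a $3$-weave.

Take a cycle $K$ in $B$ through $a$ and $b$, and let $Q_1,Q_2$ be its two $a$--$b$ paths. By Menger's theorem there are disjoint paths $R_1,R_2$ from $\{a',b'\}$ to $K$, each meeting $K$ only in its last vertex. For every such pair, the last vertices are $a$ and $b$. For if, say, $a$ is not one of them, then joining $R_1$ and $R_2$ along $K$ through $a$ contradicts $(*)$.

By symmetry, let $R_1$ run from $a'$ to $a$ with $a'\neq a$, and let $R_2$ run from $b'$ to $b$. The graph $B-a$ contains a path $R$ from some $p\in V(R_1)$ to some $q\in V(K\cup R_2)$ with no inner vertex on $R_1\cup K\cup R_2$. If $q\notin V(R_2)$, then $a'R_1pRq$ and $R_2$ end at $q$ and $b$, contrary to the previous paragraph. So $q\in V(R_2)$. Now $aR_1pRqR_2b$ and $Q_1$ are edge disjoint $a$--$b$ paths, and both share an edge with $R_1Q_1R_2$. This contradicts $(*)$.

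Now suppose that $\{a,b\}=\{a',b'\}$. Some negative edge $h$ uses $B$ with a different pair of portals. By the first case, $h$ shares a bridge $\beta_e$ with $e$ and a bridge $\beta_f$ with $f$. In the block-cut forest, the paths from $B$ to $\beta_e$ and to $\beta_f$ each leave $B$ through a portal of $h$ that lies in $\{a,b\}$. There is only one such portal. So $\beta_e$ and $\beta_f$ lie on the same side of $B$ along the path of $h$, and the one nearer to $B$ is used by both $e$ and $f$.
\end{proof}

\begin{thm}\label{thm:three}
If $\g$ has no $3$-weave, then $\tau(\g)\leqslant2\nu(\g)$, and a partition with at most $2\nu(\g)$ disagreements can be found in polynomial time. The constant $2$ cannot be lowered.
\end{thm}

\begin{proof}
Form a forest $T$ from $\g^+$ as follows. Delete the edges of the unused blocks, and contract each mixed block to a vertex. Replace the edges of each straight block by one edge between its portals, with capacity equal to the maximum number of edge disjoint paths between them in the block. The terminal pairs are the ends of the negative edges that have a route. The path of $T$ joining such a pair consists of the edges representing the straight blocks that it uses.

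Apply Theorem \ref{thm:gvy}. Replacing each edge of the multicut by a minimum cut between the portals of its block gives a cover whose size is the capacity of the multicut. Each terminal pair carries at most one unit of flow, because of its pendant edge. Bridges have capacity one, so by Lemma \ref{lem:portals} each mixed block is used by at most one pair that carries flow. In a straight block, the pairs that carry flow can be given edge disjoint paths. Hence the value of the flow is at most $\nu(\g)$. The last assertion follows from Example \ref{ex:cone}.
\end{proof}

For larger $k$ the blocks no longer have this form, and we need four more lemmas. The first deals with the weakly negative cycles that can be reached from one vertex.

\begin{lem}\label{lem:vertex}
Let $J$ be a signed graph and $z\in V(J)$. One can find in polynomial time a set $F$ of at most $4\nu(J)$ edges such that no negative edge of $J-F$ has both ends in the positive component of $J-F$ containing $z$.
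\end{lem}

\begin{proof}
All vertex sets in this proof avoid $z$. For a set $M$ of negative edges put
$$\varphi(W)=d_J(W)-\sum_{uv\in M}|\{u,v\}\cap W|.$$
Choose $M$ maximal under inclusion such that $\varphi\geqslant0$. By Menger's theorem there are $2|M|$ edge disjoint positive paths to $z$, one from each end of each edge in $M$. The union of the two paths of an edge contains a route of it, so $|M|\leqslant\nu(J)$.

The function $\varphi$ is submodular, so there is a largest set $U_0$ with $\varphi(U_0)=0$. Let $W_1,\dots,W_p$ be the maximal sets with $\varphi\leqslant1$. Each contains $U_0$, since $\varphi(W_i\cup U_0)\leqslant1$. For $i\neq j$ we have $\varphi(W_i\cup W_j)\geqslant2$, so $\varphi(W_i\cap W_j)=0$ and $W_i\cap W_j=U_0$. Moreover, $W_i\setminus U_0$ cannot be split into nonempty parts $K_1,K_2$ with no positive edge between them, for then
$$2\leqslant\varphi(U_0\cup K_1)+\varphi(U_0\cup K_2)=\varphi(W_i)+\varphi(U_0)\leqslant1.$$

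Let $U$ be the union of $U_0$ and those $W_i$ for which $W_i\setminus U_0$ contains both ends of a negative edge. These sets $W_i\setminus U_0$ are disjoint and each contains a weakly negative cycle, so there are at most $\nu(J)$ of them. By submodularity, $\varphi(U)\leqslant\nu(J)$. Therefore $d_J(U)\leqslant2|M|+\nu(J)\leqslant3\nu(J)$.

Let $F$ consist of $M$ and the positive edges leaving $U$. Suppose a negative edge $uv\notin M$ has both ends outside $U$. By the maximality of $M$, some $W$ has $\varphi(W)<|\{u,v\}\cap W|$. Then $W\not\subseteq U_0$, so $\varphi(W)=1$ and $u,v\in W$. Thus $u,v\in W_i\setminus U_0$ for some $i$, and hence $u,v\in U$, a contradiction. The sets $M$, $U_0$ and $W_i$ can be grown greedily using minimum cut computations.
\end{proof}

We regard a set $H\subseteq E^+$ as a graph whose vertex set $V(H)$ consists of the ends of its edges. Its \emph{boundary} $\partial H$ is the set of vertices in $V(H)$ that are incident with an edge of $E^+\setminus H$. An \emph{$r$-hierarchy} for $\g$, where $r\geqslant1$, is a rooted tree with an edge set $H_t\subseteq E^+$ and a vertex set $Z_t$ for each node $t$, such that:
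\begin{itemize}
\item[(H1)] the root has edge set $E^+$, and the edge sets of the children of $t$ are disjoint subsets of $H_t$;
\item[(H2)] $|\partial H_t|\leqslant r$ and $|Z_t|\leqslant r$;
\item[(H3)] every route in $H_t$ meets $Z_t$ or lies in $H_s$ for a child $s$ of $t$.
\end{itemize}

To obtain the inequality and the algorithm together, we let $\mu$ be one of two functions on the subgraphs of $\g$. Either $\mu=\nu$, or $\mu(J)$ is the sum of $x_e$ over the positive edges of $J$. Here $x$ is a \emph{fractional cover}, that is, a nonnegative rational weighting of $E^+$ in which every route has weight at least $1$. In both cases $\nu\leqslant\mu$, the function $\mu$ is additive on vertex disjoint unions, and
\begin{equation}\label{eq:super}
\mu(J_1)+\dots+\mu(J_p)\leqslant\mu(J)
\end{equation}
whenever $J_1,\dots,J_p$ are subgraphs of $J$ with disjoint sets of positive edges.

\begin{lem}\label{lem:cover}
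If $\g$ has an $r$-hierarchy, then it has a cover of size at most $32r^3\mu(\g)$. If $\mu$ comes from a fractional cover $x$, such a cover can be found in polynomial time from $x$ and the hierarchy.
\end{lem}

\begin{proof}
Put $\lambda=8r^2$ and $I_t=V(H_t)\setminus\partial H_t$. Every positive edge with an end in $I_t$ belongs to $H_t$. If $\partial H_s$ meets $I_t$, then $H_s$ meets $H_t$ but does not contain it, so $s$ is a proper descendant of $t$, and $I_s\subseteq I_t$.

Let $J$ be a subgraph of $\g$, and obtain $J_t$ from $J$ by deleting the positive edges outside $H_t$. We use the following terms.
\begin{itemize}
\item The node $t$ is \emph{active} in $J$ if $J_t$ has a weakly negative cycle.
\item The \emph{level} of $t$ in $J$ is $|\partial H_t\cap V(J)|$.
\item The node $t$ is \emph{safe} in $J$ if $d_J(W)\geqslant\lambda\mu(J[W])$ for all $W\subseteq I_t\cap V(J)$.
\item The graph $J$ is \emph{$\ell$-bounded} if all active nodes have level at most $\ell$. It is \emph{$\ell$-safe} if, in addition, all active nodes of level $\ell$ are safe.
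\end{itemize}
Every subgraph of $\g$ is $r$-bounded, and subgraphs of $\ell$-bounded graphs are $\ell$-bounded.

\smallskip
\noindent\textbf{Step (1).} \emph{Let $J$ be $\ell$-bounded, with $\ell\geqslant1$. Then $V(J)$ can be partitioned into sets inducing $\ell$-safe subgraphs, with at most $\lambda\mu(J)$ positive edges between different sets.}

We use induction on $|V(J)|$, and may assume that $J$ is not $\ell$-safe. Among the active unsafe nodes of level $\ell$, choose $t$ farthest from the root. Let $U$ be a maximal minimizer of $d_J(W)-\lambda\mu(J[W])$ over $W\subseteq I_t\cap V(J)$. The minimum is negative, so $U\neq\emptyset$.

We claim that $J[U]$ is $\ell$-safe. Let $s$ be active and of level $\ell$ in $J[U]$. It is active in $J$, so its level in $J$ is also $\ell$, and $\emptyset\neq\partial H_s\cap V(J)\subseteq U$. Hence $s$ is a proper descendant of $t$, and it is safe in $J$ by the choice of $t$. Adding $I_s\cap V(J)$ to $U$ neither increases $d_J(U)$ nor decreases $\mu(J[U])$. By maximality, $I_s\cap V(J)\subseteq U$. Thus $d_{J[U]}(W)=d_J(W)$ for all $W\subseteq I_s\cap V(J)$, and $s$ is safe in $J[U]$.

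Take $U$ as one part and apply induction to $J-U$. By \eqref{eq:super}, the number of positive edges between parts is at most $\lambda\mu(J[U])+\lambda\mu(J-U)\leqslant\lambda\mu(J)$.

\smallskip
\noindent\textbf{Step (2).} \emph{Let $J$ be $\ell$-safe, with $1\leqslant\ell\leqslant r$. Then there are a set $F$ of at most $4r\mu(J)$ edges and disjoint vertex sets $W_1,\dots,W_p$ such that no positive edge of $J-F$ leaves any $W_i$, the graph $J'=J-F-\bigcup_iW_i$ is $(\ell-1)$-bounded, and}
$$\sum_i\mu(J[W_i])\leqslant 4r\mu(J)/\lambda.$$

Let $t_1,\dots,t_p$ be the active nodes of level $\ell$ that have no proper ancestor of this kind. Their edge sets are disjoint. Apply Lemma \ref{lem:vertex} to $J_{t_i}$ once for each $z\in\partial H_{t_i}\cap V(J)$, and let $F_i$ be the union of the resulting sets. By \eqref{eq:super},
$$\sum_i|F_i|\leqslant4r\sum_i\mu(J_{t_i})\leqslant4r\mu(J).$$
Put $F=\bigcup_iF_i$. Let $W_i$ consist of the vertices of $I_{t_i}\cap V(J)$ that have no positive path to $\partial H_{t_i}$ in $J_{t_i}-F_i$. Every positive edge of $J$ leaving $W_i$ lies in $H_{t_i}$, and therefore in $F_i$. Since $t_i$ is safe, $\mu(J[W_i])\leqslant|F_i|/\lambda$.

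A weakly negative cycle of $J'$ with its route in $H_{t_i}$ would avoid $W_i$. It would thus have a positive path to $\partial H_{t_i}$ in $J_{t_i}-F_i$, contrary to the choice of $F_i$. So the nodes $t_i$ and their descendants are inactive in $J'$, and $J'$ is $(\ell-1)$-bounded.

\smallskip
\noindent\textbf{Step (3).} \emph{A $0$-bounded graph $J$ has a cover of size at most $4r\mu(J)$.}

Let $K$ be a positive component of $J$ with at least one edge. Choose $t$ farthest from the root with $E(K)\subseteq H_t$. Suppose a route of $J$ in $K$ lies in $H_s$ for a child $s$ of $t$. Then $s$ is active, so $\partial H_s$ avoids $K$. As $K$ is connected, $E(K)\subseteq H_s$, a contradiction. By (H3), all routes of $J$ in $K$ meet $Z_t$. Apply Lemma \ref{lem:vertex} to $J[V(K)]$ for each $z\in Z_t\cap V(K)$, and sum over $K$.

\smallskip
\noindent\textbf{Step (4).} We now combine the steps. Start with any subgraph $J^0$ of $\g$, and maintain a family of vertex disjoint subgraphs, initially $\{J^0\}$. For $\ell=r,r-1,\dots,1$, split every member by Step (1), deleting the positive edges between parts. Then apply Step (2) to every part: delete $F$, keep $J'$ in the family, and set the graphs $J[W_i]$ aside. At the end, delete a cover of every member as in Step (3).

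The total $\mu$-value of the family never exceeds $\mu(J^0)$. So the number of deleted edges is at most
$$\bigl(r(\lambda+4r)+4r\bigr)\mu(J^0)\leqslant16r^3\mu(J^0).$$
Every weakly negative cycle of $J^0$ that avoids these edges lies in the vertex disjoint union $J^1$ of the graphs set aside, and
$$\mu(J^1)\leqslant r\cdot4r\mu(J^0)/\lambda=\mu(J^0)/2.$$
Begin with $J^0=\g$, and repeat the procedure on $J^1$, and so on, until $\mu<1$. Then no weakly negative cycle remains, and at most $32r^3\mu(\g)$ edges have been deleted.

If $\mu$ comes from a fractional cover, the function minimized in Step (1) is submodular. So safety can be tested, and $U$ found, in polynomial time. The other steps need only Lemma \ref{lem:vertex} and connectivity tests, and the number of repetitions is $\mathcal O(\log(2+\mu(\g)))$.
\end{proof}

It remains to construct a hierarchy. The next lemma is the only place where weaves enter the construction.

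\begin{lem}\label{lem:weave}
Let $e_1,\dots,e_k$ be vertex disjoint negative edges. Suppose that $\g^+$ has a model $\eta$ of the $4k\times4k$ grid in which each of $\eta(1,1),\dots,\eta(2k,1)$ contains one of their ends. Then $\g$ has a thin $k$-weave.
\end{lem}

\begin{proof}
Let the ends of $e_i$ lie in $\eta(a_i,1)$ and $\eta(b_i,1)$, where $a_i<b_i$, and put $\rho_i=2k+2i-1$. Define a walk $Q_i$ in the grid as follows. From $(b_i,1)$ follow row $b_i$ to column $i$, and then column $i$ to row $\rho_i$. Proceed to column $k+i$ within rows $\rho_i$ and $\rho_i+1$, changing rows once in each of the columns $i+1,\dots,k+i-1$. Follow column $k+i$ back to row $a_i$, and row $a_i$ to $(a_i,1)$. Since $a_i<b_i$, this is a path.

Assign the rows $a_i,b_i,\rho_i,\rho_i+1$ and the columns $i,k+i$ to $Q_i$. No row or column is assigned twice, and every vertex of $Q_i$ lies in a row or column assigned to it. So each grid vertex lies on at most two of the paths. For $i<j$, both $Q_i$ and $Q_j$ contain the edge from $(\rho_i,j)$ to $(\rho_i+1,j)$.

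Turn $Q_i$ into a route of $e_i$ by using the chosen edges of the model and paths inside the branch sets. These routes pairwise share an edge, and no vertex lies on three of them.
\end{proof}

\begin{lem}\label{lem:hierarchy}
Let $k\geqslant2$, $n=17k^2$ and $\theta=c_0n^{20}+1$. If $\g$ has no thin $k$-weave, then it has a $3\theta$-hierarchy. For fixed $k$, one can be found in polynomial time.
\end{lem}

\begin{proof}
We build the hierarchy from the root down. Let $H\subseteq E^+$ satisfy $|\partial H|\leqslant3\theta$. We must choose a set $Z$ and children of $H$ satisfying (H1)--(H3). Each child will have fewer vertices than $H$, so the construction ends. Empty children are discarded.

If $|V(H)|\leqslant3\theta$, take $Z=V(H)$ and no children. Otherwise choose $S$ with $\partial H\subseteq S\subseteq V(H)$ and $|S|=3\theta$. All separations below are separations of $H$.

\smallskip
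\noindent\textbf{Case (1):} some separation $(A,B)$ of order less than $\theta$ has $|A\cap S|\geqslant\theta$ and $|B\cap S|\geqslant\theta$.

Put $Z=A\cap B$. One child consists of the edges of $H$ with an end in $A\setminus B$, and the other of those with an end in $B\setminus A$. A path in $H$ avoiding $Z$ lies in one of them. The boundary of the first child is contained in $Z\cup(S\setminus B)$, which has fewer than $3\theta$ vertices, and this child misses the nonempty set $B\setminus A$. The second child is symmetric.

\smallskip
\noindent\textbf{Case (2):} there is no such separation.

Let $\mathcal T$ be the set of separations $(A,B)$ of order less than $\theta$ with $|A\cap S|<\theta$. For every separation $(A,B)$ of order less than $\theta$, exactly one of $(A,B)$ and $(B,A)$ is in $\mathcal T$.

For every $X\subseteq V(H)$ with $|X|<\theta$, some component $D_X$ of $H-X$ contains more than $2\theta$ vertices of $S$. Otherwise every component $D$ has $|S\setminus D|\geqslant\theta$, and hence $|(D\cup X)\cap S|<\theta$. Add components to $X$ one at a time until the resulting set $A$ first has $|A\cap S|\geqslant\theta$. Then $|A\cap S|<2\theta$, and $(A,(V(H)\setminus A)\cup X)$ is as in Case (1). Consequently Theorem \ref{thm:grid} applies to $H$ and $S$. Fix the grid model that it gives.

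\smallskip
\emph{Locating the negative edges.} Call $Y\subseteq V(H)$ \emph{free} if every $(A,B)\in\mathcal T$ with $Y\subseteq A$ has order at least $|Y|$. Start with $Y=\emptyset$. While $|Y|<2k$ and some negative edge has ends $u,v\in V(H)\setminus Y$ with $Y\cup\{u,v\}$ free, add $u$ and $v$ to $Y$.

Suppose we reach $|Y|=2k$. If a separation $(A,B)$ has order less than $2k$ and $B$ contains a row, then $|B\cap S|>2\theta$. So $(A,B)\in\mathcal T$, and therefore $Y\not\subseteq A$. Theorem \ref{thm:rooted} applies with $m=2k$ and $g=4k$, and Lemma \ref{lem:weave} gives a thin $k$-weave. Hence the process stops with $y=|Y|\leqslant2k-2$.

Let $\mathcal S$ be the set of $(A,B)\in\mathcal T$ with $Y\subseteq A$. Its members have order at least $y$. For every negative edge $uv$ with $u,v\in V(H)$, some $(A,B)\in\mathcal S$ of order at most $y+1$ has $u,v\in A$. If $u$ or $v$ lies in $Y$, take $(Y\cup\{u,v\},V(H))$. Otherwise use the fact that $Y\cup\{u,v\}$ is not free.

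\smallskip
\emph{Uncrossing.} Write $(A,B)\leqslant(A',B')$ if $A\subseteq A'$ and $B\supseteq B'$. The \emph{meet} $(A\cap A',B\cup B')$ and the \emph{join} $(A\cup A',B\cap B')$ of two separations have the same total order as the two separations. If both separations are in $\mathcal S$ and have order at most $y+1$, then their meet and join are in $\mathcal S$. Indeed, the orders are at most $2y+2<\theta$, and $B\cap B'$ contains more than $\theta$ vertices of $S$.

The members of $\mathcal S$ of order $y$ include $(Y,V(H))$ and are closed under joins. So there is a greatest one, $(A_0,B_0)$. Let $(A_1,B_1),\dots,(A_p,B_p)$ be the maximal elements among the members of order at most $y+1$. Put $X_i=A_i\cap B_i$ for $0\leqslant i\leqslant p$.

The join of $(A_i,B_i)$ with $(A_0,B_0)$ has order at most $y+1$, so $(A_i,B_i)\geqslant(A_0,B_0)$. For distinct $i,j\geqslant1$, the join of $(A_i,B_i)$ and $(A_j,B_j)$ has order at least $y+2$ by maximality. Their meet therefore has order $y$, which gives
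\begin{equation}\label{eq:meet}
A_i\cap A_j=A_0,\qquad B_i\cup B_j=B_0.
\end{equation}
In particular, the sets $X_0\setminus B_i$ are pairwise disjoint. Since $X_0\subseteq A_i$ and $|X_i|\leqslant y+1$, we also have $|X_i\setminus X_0|\leqslant1+|X_0\setminus B_i|$.

Let $Z$ be the union of $X_0$ and all $X_i$ with $X_0\setminus B_i\neq\emptyset$. Then
$$|Z|\leqslant y+\sum_i2|X_0\setminus B_i|\leqslant3y,$$
and every $X_i$ has at most one vertex outside $Z$.

\smallskip
\emph{The children.} Let $H^0$ consist of the edges of $H$ with an end in $A_0\setminus B_0$. For $i\geqslant1$, let $H^i$ consist of the edges of $H$ with both ends in $A_i$ and at least one end outside $A_0$. By \eqref{eq:meet}, these sets are disjoint. For every $i\geqslant0$ we have $V(H^i)\subseteq A_i\neq V(H)$. At a vertex of $H^i$ outside $X_0\cup X_i$, all edges of $H$ belong to $H^i$. Hence $\partial H^i\subseteq X_0\cup X_i\cup(A_i\cap S)$, a set of at most $2y+\theta\leqslant3\theta$ vertices.

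Let $P$ be a route in $H$ that avoids $Z$. Both ends of $P$ lie in $A_i$ for some $i\geqslant1$. To leave $A_i$ and return, $P$ would need two vertices of $X_i\setminus Z$, so it stays in $A_i$. Since $P$ avoids $X_0$, it lies in $A_0\setminus B_0$ or avoids $A_0$. Thus $P$ lies in $H^0$ or in $H^i$, which proves (H3).

\smallskip
Finally, let $k$ be fixed. Case (1) can be tested by trying all sets $X$ with $|X|<\theta$ and all ways to divide the at most $3\theta$ components of $H-X$ that meet $S$. In Case (2), the greatest member of $\mathcal T$ with $A\cap B=X$ is $(V(H)\setminus D_X,D_X\cup X)$. So freeness can be tested, and the $(A_i,B_i)$ found, from a list of polynomial length. The edge sets of the hierarchy are distinct and form a laminar family, so there are $\mathcal O(|E^+|)$ nodes.
\end{proof}

\begin{thm}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $k\geqslant2$, and let $\g$ be a signed graph with no thin $k$-weave, for instance one with no $k$-weave. Then
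$$\nu(\g)\leqslant\tau(\g)\leqslant Ck^{120}\,\nu(\g).$$
For fixed $k$, a partition with at most $Ck^{120}\,\tau(\g)$ disagreements can be found in polynomial time.
\end{thm}

\begin{proof}
Lemma \ref{lem:hierarchy} gives an $r$-hierarchy with $r=\mathcal O(k^{40})$. The inequality follows from Lemma \ref{lem:cover} with $\mu=\nu$.

For the algorithm, find a fractional cover $x$ of minimum total weight by linear programming, separating the constraints by shortest paths. Its weight is at most $\tau(\g)$, because each negative edge of a cover can be exchanged for its pendant edge. Lemma \ref{lem:cover} then finds a cover $F$ with $|F|\leqslant32r^3\tau(\g)$. Return the positive components of $\g-F$.
\end{proof}

\begin{rem}
If $\g^+$ has treewidth $w$, then some bag of an optimal tree decomposition meets all cycles of a given weave, so thin weaves have at most $2w+2$ members. Thus Theorem \ref{thm:main} includes the linear bound for bounded treewidth, with a worse constant than that of \cite{EMPR,FIKMZ}. On the other hand, its hypothesis excludes no minor from $\g^+$. For example, take any all-positive graph, add one negative edge, and attach a weakly negative triangle at each vertex. The result has no $3$-weave.
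\end{rem}

\section{Conclusion}

The condition of \cite{PM} on triples of weakly negative cycles does not force $\tau=\nu$, but it does force $\tau\leqslant2\nu$, and the constant is sharp (Theorem \ref{thm:three}). Its analogue for $k$ cycles bounds $\tau/\nu$ by a polynomial in $k$ (Theorem \ref{thm:main}). Equivalently, a signed graph with a large ratio $\rho=\tau/\nu$ contains $\rho^{\Omega(1)}$ pairwise adjacent weakly negative cycles with no vertex on three of them.

The exponent $120$ comes mostly from the grid theorems, while Example \ref{ex:grid} gives only a linear lower bound. We do not know the true order of growth. We also do not know whether $\tau/\nu$ stays bounded under the weaker assumption that all subgraphs with $\nu=1$ have $\tau\leqslant k$.

\end{document}
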